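# The price of countable additivity in utility maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nearly optimal martingale measures for the dual utility-maximization problem in the Black–Scholes model with nonzero drift. The utility is of power or logarithmic type, and the random endowment is a nonconstant, bounded and continuous function of an independent Brownian motion. For small $\varepsilon$, the density of every $\varepsilon$-optimal martingale measure has variance at least $e^{c/\varepsilon}$ and relative entropy at least $c\,\varepsilon^{-1/2}$. When the endowment function is Hölder continuous and attains its infimum, we find the best constant in the first bound. When it also stays away from its infimum far from its minimizers, we determine the lightest possible tail of the log-density up to constants, and the entropy bound is of the right order. For the facelifted objective of Larsen, Soner and Žitković, a variance polynomial in $1/\varepsilon$ suffices.

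## 1. Introduction

Convex duality attaches to each martingale measure an upper bound on the expected utility that an investor can reach. Such bounds are the usual way to certify a numerically computed strategy in an incomplete market (see, e.g., [HKW06] and [BKM13]). One picks a tractable family of measures, minimizes the dual objective over it, and hopes that the remaining gap is small. The success of this procedure depends on whether nearly optimal measures can be well behaved.

In the presence of a random endowment, the existing answers are qualitative. A dual minimizer exists among finitely-additive measures by [CSW01]. It is shown in [LŽ13] that countably-additive measures give the same value, and the resulting existence of $\varepsilon$-optimal ones is presented there as a first step towards efficient numerical methods. Larsen, Soner and Žitković [LSŽ16] then found that the infimum over martingale measures need not be attained, even in the Black–Scholes model with an endowment driven by an independent Brownian motion. They related this to a discontinuity of the value function at maturity, the facelift, and pointed out its relevance for numerics. Consequences for marginal pricing are developed in [LSŽ20]. To our knowledge, no rate is known at which $\varepsilon$-optimal martingale measures must degenerate.

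We find these rates in the model of [LSŽ16, Section 2]. For a Hölder-continuous endowment function which attains its infimum, the smallest variance of an $\varepsilon$-optimal density is
$$\exp\big((K+o(1))/\varepsilon\big),$$
where $K\in(0,\infty)$ is an explicit integral over the event that the optimal investor ends with no liquid wealth. The same constant governs the Rényi divergences of all finite orders $q>1$. Under one more condition on the endowment, the smallest relative entropy is of order $\varepsilon^{-1/2}$, and in the scale $L(\log L)^k$ the growth changes from logarithmic to polynomial at $k=1/2$. The lower bounds need neither of these extra conditions.

Here is the heuristic behind $K$. An investor without cash cannot trade, since the endowment may still fall to its minimum. If the factor is at distance $d$ from the minimizers and the time to go is $\delta$, that fall has probability about $e^{-d^2/(2\delta)}$. A measure with Rényi divergence $n$ cannot charge it once $\delta<d^2/(2n)$. Such a measure therefore prices as if the investor were free to trade during this last stretch of time. The utility gained from that trading is $K/n$, and it shows up as a duality gap.

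The model and the main theorems are in Section 2. In Section 3 we study how fast the optimal wealth vanishes close to maturity. Section 4 turns this information into lower bounds by testing a measure against small gambles in the stock. The measures which match these bounds are built in Section 5. Section 6 shows that the exponential cost disappears when the objective is replaced by its facelifted version from [LSŽ16, Section 4].

## 2. The model and the main theorems

### 2.1. The market

We fix $T>0$ and two independent Brownian motions $B$ and $W$, with augmented natural filtration $\{\mathcal F_t\}_{t\in[0,T]}$. The interest rate is zero and the stock follows
$$dS_t=\sigma S_t\,d\tilde B_t,\qquad \tilde B_t:=B_t+\lambda t,$$
where $\sigma\neq0$ and $\lambda\ne0$. Changing the signs of $B$ and $\sigma$ if necessary, we take $\lambda>0$.

Let $\mathcal X$ be the set of nonnegative wealth processes $X=X_0+\int\pi\,dS$, with arbitrary $X_0\ge0$. Let $\mathcal M$ be the set of **equivalent martingale measures**, i.e., of all $\mathbb Q\sim\mathbb P$ under which $\tilde B$ is an $\{\mathcal F_t\}$-Brownian motion. We write $Z^{\mathbb Q}:=d\mathbb Q/d\mathbb P$. The element of $\mathcal M$ with density process $Z^0_t:=e^{-\lambda B_t-\lambda^2t/2}$ is denoted by $\mathbb Q^0$.

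### 2.2. The utility and the endowment

For some $\gamma>0$, the utility is $U(x)=x^{1-\gamma}/(1-\gamma)$, or $U(x)=\log x$ if $\gamma=1$. Its conjugate is $V(y):=\sup_{x>0}(U(x)-xy)$. The **endowment** is
$$F:=\varphi(\eta_T),\qquad \eta_t:=\eta_0+W_t .$$
Throughout the paper, $\varphi:\mathbb R\to\mathbb R$ is bounded, continuous and nonconstant. Adding a constant to $\varphi$ only shifts the dual objective, so we assume that $\inf\varphi=0$. We set
$$d(\eta):=\operatorname{dist}\big(\eta,\{\varphi=0\}\big),$$
with $d\equiv\infty$ if $\varphi$ has no zero. Two further conditions are needed for the upper bounds only:

**(A1)** $\varphi$ is Hölder continuous on $\mathbb R$ and has a zero.

**(A2)** For some $d_0<\infty$, $\varphi$ is bounded away from $0$ on $\{d\ge d_0\}$.

Both hold, for example, for a put, a call spread or a butterfly written on $e^{\eta_T}$.

### 2.3. The dual problem

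We fix $z>0$ and define
$$J(\mathbb Q):=\mathbb E\big[V(zZ^{\mathbb Q})+zZ^{\mathbb Q}F\big],\qquad v:=\inf_{\mathcal M}J,\qquad \mathcal M_\varepsilon:=\{\mathbb Q\in\mathcal M: J(\mathbb Q)\le v+\varepsilon\}.$$

We use the following known facts. An admissible wealth process with $X_T+F\ge0$ is nonnegative ([LSŽ16, Remark 4.1]). The value function $u(x):=\sup\{\mathbb E[U(X_T+F)]:X\in\mathcal X,\ X_0=x\}$ is concave and upper semicontinuous, it is attained whenever it is finite, and $v=\sup_x(u(x)-xz)$ ([LŽ13, Theorem 2.10]; see [LSŽ16, Remark 2.1]).

Comparison with Merton's problem gives $u(x)=o(x)$ as $x\to\infty$. Hence there is $\hat X\in\mathcal X$ with
$$v=\mathbb E[U(\hat X_T+F)]-z\hat X_0=\max_{X\in\mathcal X}\Big(\mathbb E[U(X_T+F)]-zX_0\Big).\tag{2.1}$$
By strict concavity, $\hat X_T$ is unique. We put $\xi:=\hat X_T+F$. Lemma 3.1 shows that $\xi>0$ a.s.

### 2.4. The main theorems

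The **Rényi divergence** of order $q\in(1,\infty)$ and the **relative entropy** are
$$D_q(\mathbb Q):=\tfrac1{q-1}\log\mathbb E[(Z^{\mathbb Q})^q],\qquad D_1(\mathbb Q):=\mathbb E^{\mathbb Q}[\log Z^{\mathbb Q}].$$
In particular, $\operatorname{Var}(Z^{\mathbb Q})=e^{D_2(\mathbb Q)}-1$. Our constant is
$$K:=\frac{\lambda^2}{4\gamma}\,\mathbb E\Big[d(\eta_T)^2\,F^{1-\gamma}\,;\ \hat X_T=0\Big].$$

**Theorem 2.1.** *We have $K\in(0,\infty]$ and, for every $q\in(1,\infty)$,*
$$\liminf_{\varepsilon\searrow0}\ \varepsilon\inf_{\mathbb Q\in\mathcal M_\varepsilon}D_q(\mathbb Q)\ \ge\ K.$$
*Under* (A1), *$K$ is finite, and the limit exists and equals $K$.*

The second theorem describes the whole tail of the log-density through the function
$$\Theta_\varepsilon(s):=\min\Big\{1,\sqrt{\tfrac1s\log\big(e+\tfrac1{\varepsilon s}\big)}\Big\},\qquad s>0.$$

**Theorem 2.2.** *There are constants $c,C>0$ such that the following hold for all small enough $\varepsilon>0$.*

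1. *Every $\mathbb Q\in\mathcal M_\varepsilon$ satisfies $\mathbb Q[\log Z^{\mathbb Q}\ge s]\ge c\,\Theta_\varepsilon(s)$ for $0<s\le c/\varepsilon$.*
2. *Under* (A1) *and* (A2), *some $\mathbb Q\in\mathcal M_\varepsilon$ satisfies $\mathbb Q[\log Z^{\mathbb Q}\ge s]\le C\,\Theta_\varepsilon(s)$ for all $s>0$, and $\mathbb Q[\log Z^{\mathbb Q}\ge s]\le e^{-s/2}$ for $s\ge C/\varepsilon$.*

**Corollary 2.3.** *Under* (A1) *and* (A2), *as $\varepsilon\searrow0$, we have $\inf_{\mathcal M_\varepsilon}D_1\asymp\varepsilon^{-1/2}$ and*
$$\inf_{\mathbb Q\in\mathcal M_\varepsilon}\mathbb E^{\mathbb Q}\big[(\log^+Z^{\mathbb Q})^k\big]\asymp\begin{cases}(\log\frac1\varepsilon)^k,&0<k<\frac12,\\[2pt](\log\frac1\varepsilon)^{3/2},&k=\frac12,\\[2pt]\varepsilon^{1/2-k},&k>\frac12.\end{cases}$$
*The lower bounds hold without* (A1) *and* (A2).

*Proof.* The expectation equals $\int_0^\infty ks^{k-1}\mathbb Q[\log Z^{\mathbb Q}\ge s]\,ds$. By Theorem 2.2, it is enough to estimate $\int_0^{A/\varepsilon}s^{k-1}\Theta_\varepsilon(s)\,ds$ for fixed $A>0$. The range $s\le\log\frac1\varepsilon$ contributes an amount of order $(\log\frac1\varepsilon)^k$. On the remaining range the integrand is of order $s^{k-3/2}\sqrt{\log(e+1/(\varepsilon s))}$, which gives the three cases. Finally, $D_1(\mathbb Q)$ differs from $\mathbb E^{\mathbb Q}[\log^+Z^{\mathbb Q}]$ by at most $1/e$. ∎

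*Remark 2.4.*

1. Under (A1), Theorem 2.1 says that restricting the dual problem to densities of variance at most $M$ raises its value by $(K+o(1))/\log M$ as $M\to\infty$.
2. A minimizer of $J$ would belong to every $\mathcal M_\varepsilon$. Since $\Theta_\varepsilon(s)\to1$ as $\varepsilon\searrow0$ for each $s$, Theorem 2.2 rules this out. It therefore contains the non-attainment statements of [LSŽ16, Proposition 2.4].

### 2.5. Notation

We write $\tau:=T-t$, and $\mathbb E_t$, $\mathbb P_t$ for conditioning on $\mathcal F_t$. The variable
$$\mathcal E_t:=Z^0_T/Z^0_t$$
is independent of $\mathcal F_t\vee\sigma(W)$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the model and on $z$.

## 3. The optimal wealth close to maturity

### 3.1. Marginal utility

We start with two elementary tools. First, if $X\in\mathcal X$ and $\Gamma\ge0$ is $\mathcal F_t\vee\sigma(W)$-measurable, then
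$$\mathbb E_t[\Gamma\,\mathcal E_tX_T]\le X_t\,\mathbb E_t[\Gamma].\tag{3.1}$$
Indeed, for bounded $\Gamma$ the martingale $\mathbb E_s[\Gamma]$, $s\ge t$, is driven by $W$, while the local martingale $Z^0X$ is driven by $B$. Their product is thus a nonnegative local martingale. The general case follows by monotone convergence.

Second, let $g(r):=\int_r^1(y^{-1/\gamma}-1)\,dy\ge0$. A direct computation gives
$$V(rw^{-\gamma})+rw^{1-\gamma}=U(w)+w^{1-\gamma}g(r),\qquad r,w>0.\tag{3.2}$$
By Fenchel's inequality, it follows that
$$U(w')-U(w)\le w^{1-\gamma}g(r)+rw^{-\gamma}(w'-w),\qquad w'\ge0.\tag{3.3}$$
We also note that
$$g(1\wedge r)\le r^{-n}\quad\text{for } r>0,\ n\ge1/\gamma.\tag{3.4}$$

**Lemma 3.1.** *We have $\xi>0$ a.s. Moreover, $\mathbb E[U'(\xi)X_T]\le zX_0$ for all $X\in\mathcal X$, with equality for $X=\hat X$.*

*Proof.* Use $\hat X+sX$ in (2.1) and let $s\searrow0$. The inequality follows by monotone convergence, and the choice $X\equiv1$ gives $\xi>0$. For the equality use $(1-s)\hat X$ with $s\le1/2$. The difference quotients are dominated by $2^\gamma U'(\xi)\hat X_T$. ∎

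Guided by the usual relation between the primal and dual optimizers (see [KS99]), we define
$$Y_t:=\mathbb E_t[U'(\xi)\hat X_T]\big/\hat X_t\quad\text{on }\{\hat X_t>0\},\qquad t<T.$$
For the rest of the paper we fix $\eta^*\in\mathbb R$ and $l,f>0$ such that $\varphi\ge f$ on $[\eta^*-3l,\eta^*+3l]$. The martingale
$$H_t:=\mathbb E_t[(F\vee f)^{-\gamma}]$$
is bounded and bounded away from zero.

**Lemma 3.2.** *For $t<T$, on $\{\hat X_t>0\}$, we have $Y_t\ge\mathbb E_t[U'(\xi)]$ and*
$$Y_t\ge e^aH_t\Big(1-\frac{\gamma\hat X_t}{f\,\mathbb Q^0[\mathcal E_t\le e^{-a}]}\Big),\qquad a\ge0.\tag{3.5}$$
*For $a\in[0,1]$ and $\beta\in(0,1)$ we also have*
$$(1-\beta)\hat X_tY_t\le\mathbb E_t\big[(\beta\hat X_t+F)^{-\gamma}\big]\Big(e^a\hat X_t+C(1+\hat X_t)\,e^{-a^2/(2\lambda^2\tau)}\Big).\tag{3.6}$$
*These hold for all $t,a,\beta$ outside a single null set.*

*Proof.* By continuity, it suffices to treat fixed $t,a,\beta$. Let $E\in\sigma(\mathcal E_t)$ have positive probability. On any event in $\mathcal F_t$, the investor may abandon $\hat X$ at time $t$ and replicate $\hat X_t1_E/\mathbb Q^0[E]$ instead. Lemma 3.1 then gives
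$$\mathbb E_t[U'(\xi)1_E]\le\mathbb Q^0[E]\,Y_t.$$
The first claim is the case $E=\Omega$. For $E=\{\mathcal E_t\le e^{-a}\}$, the bound $U'(\xi)\ge H_T(1-\gamma\hat X_T/f)$ yields
$$U'(\xi)1_E\ge e^a\mathcal E_tH_T\big(1_E-\gamma\hat X_T/f\big),$$
and (3.5) follows from (3.1).

Next, put $w:=\beta\hat X_t+F$ and $r:=1\wedge e^a\mathcal E_t$. By concavity and (3.3),
$$U'(\xi)(\hat X_T-\beta\hat X_t)\le U(\xi)-U(w)\le w^{-\gamma}\big(C(1+\hat X_t)g(r)+e^a\mathcal E_t\hat X_T\big).$$
The conditional expectation of the left-hand side is at least $(1-\beta)\hat X_tY_t$. By (3.4) with $n=1/\gamma+a/(\lambda^2\tau)$,
$$\mathbb E[g(r)]\le e^{-na+n(n+1)\lambda^2\tau/2}\le Ce^{-a^2/(2\lambda^2\tau)}.$$
Independence and (3.1) now give (3.6). ∎

**Lemma 3.3.** *The process $\hat X$ is strictly positive on $[0,T)$. On this interval $Y$ is a positive continuous local martingale with $Y_0=z$ and $d\langle Y,B\rangle_t=-\lambda Y_t\,dt$. Its limit $Y_T:=\lim_{t\nearrow T}Y_t$ satisfies $Y_T\ge U'(\xi)$, with equality on $\{\hat X_T>0\}$.*

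*Proof.* If $\hat X_0=0$, then $U'(\xi)=U'(F)\ge c$. Lemma 3.1 then gives $c\,\mathbb P[E]\le z\,\mathbb Q^0[E]$ for all $E\in\sigma(B)$, which fails for $E=\{Z^0_T<c/z\}$. So $\hat X_0>0$ and $Y_0=z$.

For large $n$, let $\zeta_n:=\inf\{t:\hat X_t\le1/n\text{ or }|\tilde B_t|\ge n\}\wedge T$. On $\{\zeta_n=T\}$ we have $\hat X_T>0$, and $Y$ extends continuously by $Y_T=U'(\xi)$. Take a stopping time $\zeta\le\zeta_n$ and $G\in\{1,\tilde B\}$. The two processes which equal $\hat X\pm G/n^2$ up to $\zeta$, and are proportional to $\hat X$ afterwards, belong to $\mathcal X$. By Lemma 3.1, $\mathbb E[Y_\zeta G_\zeta]=zG_0$. Hence $Y$ and $Y\tilde B$, stopped at $\zeta_n$, are martingales.

By Doob's inequality, $\sup_n\sup_{t\le\zeta_n}Y_t<\infty$ a.s. If $\hat X$ reached $0$ before $T$, then (3.5) would force $Y$ to explode. Thus $\zeta_n\to T$, and the formula for $\langle Y,B\rangle$ follows by integration by parts. The claims about $Y_T$ follow from the definition of $Y$ and from $Y_t\ge\mathbb E_t[U'(\xi)]$. ∎

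### 3.2. Two estimates on the speed of ruin

The first estimate is strong, but it holds only on a part of the event $\{\hat X_T=0\}$.

**Proposition 3.4.** *There exist $c_1>0$, $t_0<T$ and an event $\Omega_0$ of positive probability on which*
$$\hat X_t\le e^{-c_1/(T-t)}\quad\text{and}\quad|\eta_t-\eta^*|\le2l\qquad\text{for all }t\in[t_0,T).$$
*In particular, $K>0$.*

*Proof.* Choose $c_0>0$ with $\gamma c_0\le l^2/4$ and $a_0:=\lambda\sqrt{2c_0}\le1/2$. We take $\tau_0:=T-t_0$ small. The constants in Steps 2–4 do not depend on it.

*Step 1.* We show that
$$A:=\{\hat X_{t_0}\le e^{-c_0/\tau_0},\ |\eta_{t_0}-\eta^*|\le l\}$$
has positive probability, adapting an idea from the proof of [LSŽ16, Proposition 4.4]. Suppose it does not. Apply (3.1) to $\hat X$ stopped at $t_0$ and to $\Gamma=1_{\{|\eta_{t_0}-\eta^*|\le l\}}$. This gives $\hat X\ge e^{-c_0/\tau_0}$ on $[0,t_0]$. By (3.6) with $a=0$ and $\beta=1/2$, $Y$ is bounded on $[0,t_0]$.

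Under the measure with the bounded density $Y_{t_0}/z$, the process $\tilde B$ is then a Brownian motion on $[0,t_0]$. This measure agrees with $\mathbb Q^0$ on $\sigma(B_s:s\le t_0)$, which is impossible because $Z^0_{t_0}$ is unbounded.

*Step 2.* From now on we work on $A$. For $t\in[t_0,T)$ set
$$m_t:=\min\Big\{\frac{c_0}\tau,\ \max_{t_0\le s\le t}\log\frac1{\hat X_s}\Big\},\qquad\alpha_t:=\lambda\sqrt{2\tau m_t},\qquad R_t:=\frac{Y_t}{H_t}.$$
The process $m$ is continuous and nondecreasing, and $\alpha_t\le\alpha_{t_0}=a_0$. Let $\zeta$ be the first time in $[t_0,T)$ at which one of
$$\text{(a) }|\eta_t-\eta^*|\ge2l,\qquad\text{(b) }\hat X_t\ge e^{-m_t+1/\sqrt\tau},\qquad\text{(c) }\alpha_t\le a_0/2$$
occurs, with $\zeta:=T$ if none does. Before $\zeta$ we have $m_t\ge c_0/(4\tau)$, and so $\hat X_t\le e^{-c_0/(8\tau)}$. We claim that
$$|R_t\wedge e^{a_0}-e^{\alpha_t}|\le C\sqrt\tau,\qquad t_0\le t<\zeta.\tag{3.7}$$

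Put $a^\pm:=\alpha_t\pm8\lambda^2\sqrt\tau/a_0\in[0,1]$. Then
$$\frac{(a^-)^2}{2\lambda^2\tau}\le m_t-\frac2{\sqrt\tau},\qquad\frac{(a^+)^2}{2\lambda^2\tau}\ge m_t+\frac2{\sqrt\tau}.$$
For $a\in[0,1]$ we have the Gaussian bound $\mathbb Q^0[\mathcal E_t\le e^{-a}]\ge c\sqrt\tau\,e^{-a^2/(2\lambda^2\tau)}$. Hence (3.5) with $a=a^-$ gives
$$R_t\ge e^{a^-}\big(1-C\tau^{-1/2}e^{-1/\sqrt\tau}\big)\ge e^{\alpha_t}-C\sqrt\tau.$$

The other half of (3.7) is trivial if $\alpha_t=a_0$. If $\alpha_t<a_0$, then $\hat X_t\ge e^{-m_t}\ge e^{-c_0/\tau}$, and therefore
$$\mathbb E_t[(\tau\hat X_t+F)^{-\gamma}]\le H_t+2\tau^{-\gamma}e^{\gamma c_0/\tau-l^2/(2\tau)}\le H_t+C\tau.$$
Now (3.6) with $\beta=\tau$ and $a=a^+$ gives $R_t\le e^{\alpha_t}+C\sqrt\tau$. This proves (3.7).

*Step 3.* We show that (c) is unlikely. Let $\bar{\mathbb P}$ have density proportional to $H_T1_A$. It is within constant factors of $\mathbb P[\,\cdot\,|A]$, and $R$ is a $\bar{\mathbb P}$-local martingale on $[t_0,T)$. Put
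$$P_t:=(e^{a_0}-R_t)^+,\qquad G_t:=e^{a_0}-e^{\alpha_t}.$$
By (3.7), $|P-G|\le C\sqrt\tau$ before $\zeta$. By Tanaka's formula, $dP=dN+dL$, where $N$ is a local martingale and $L$ is nondecreasing and grows only on $\{P=0\}$. Since $P$ is bounded, the total increase of $L$ has mean at most $e^{a_0}$.

We have $G\ge0$ and $G_{t_0}=0$. Since $m$ is nondecreasing, $dG\le C\,dt/\tau$, and so $|dG|\le2C\,dt/\tau-dG$. Integration by parts shows that $\int_{t_0}^t\sqrt{T-s}\,dG_s\ge0$. Consequently,
$$\int_{t_0}^t\sqrt{T-s}\,|dG_s|\le C\sqrt{\tau_0}.$$
In the identity
$$d(2PG-G^2)=2G\,dN+2G\,dL+2(P-G)\,dG,$$
we have $G\le C\sqrt{\tau_0}$ wherever $L$ grows before $\zeta$. After localization we obtain, for every $t<T$,
$$\bar{\mathbb E}[G_{t\wedge\zeta}^2]\le\bar{\mathbb E}[(2PG-G^2)_{t\wedge\zeta}]+C\sqrt{\tau_0}\le C\sqrt{\tau_0}.$$
If (c) occurs at $\zeta$, then $G_\zeta=e^{a_0}-e^{a_0/2}$. This event therefore has probability at most $C\sqrt{\tau_0}$, given $A$.

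*Step 4.* Given $A$, the probability of (a) is at most $4e^{-l^2/(2\tau_0)}$. Suppose that (b) holds at time $t$, and let $n:=\lfloor m_t\rfloor$, so that $c_0/\tau_0-1\le n\le c_0/\tau$. Then $\hat X$ has been at or below $e^{-n}$ during $[t_0,t]$, and has subsequently reached $e^{-n-1+\sqrt{n/c_0}}$. Since $\hat X$ is a nonnegative $\mathbb Q^0$-supermartingale, the $\mathbb Q^0$-probability of (b), given $\mathcal F_{t_0}$, is at most
$$\sum_{n\ge c_0/\tau_0-1}e^{1-\sqrt{n/c_0}}.$$
This tends to $0$ with $\tau_0$. By the Cauchy–Schwarz inequality, so does the conditional $\mathbb P$-probability.

For small $\tau_0$, the event $\Omega_0:=A\cap\{\zeta=T\}$ therefore has positive probability, and we take $c_1:=c_0/8$. On $\Omega_0$ we have $\hat X_T=0$ and $d(\eta_T)\ge l$, so $K>0$. ∎

*Remark 3.5.* By (3.7), $Y_T\ge e^{a_0/2}U'(\xi)$ on $\Omega_0$. If a supermartingale deflator starts at $z$ and ends at $U'(\xi)$, its product with $\hat X$ is a martingale. It then coincides with $Y$ on $[0,T)$, and so it jumps at $T$ on $\Omega_0$. This is at variance with the local-martingale property asserted in [GLY16, Theorem 3.7], which we do not use.

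The second estimate is weaker, but it covers the whole event $\{\hat X_T=0\}$. We need this to get the exact constant.

**Lemma 3.6.** *Almost surely on $\{\hat X_T=0\}$, we have $\hat X_t/\sqrt{T-t}\to0$ as $t\nearrow T$.*

*Proof.* For $\tau\le1/4$ put $w:=\hat X_t+F$, $r:=(1-\sqrt\tau)\mathcal E_t$ and $O:=\{\hat X_T>0\}$. We apply (3.3) with this $r$ on $O$, and with $1$ in place of $r$ on $O^c$:
$$U(\xi)-U(w)\le w^{1-\gamma}g(r)1_O+rw^{-\gamma}(\hat X_T-\hat X_t)-\hat X_tw^{-\gamma}(1-r)1_{O^c}.$$
The left-hand side dominates $U'(\xi)(\hat X_T-\hat X_t)$, whose conditional mean is nonnegative by Lemma 3.2. The middle term on the right has a nonpositive conditional mean by (3.1). Hence
$$\hat X_t\sqrt\tau\,\mathbb E_t[w^{-\gamma}]\le\mathbb E_t\Big[w^{-\gamma}\big(w\,g(r)+\hat X_t(1-r)\big)1_O\Big].$$
We have $\|g(r)\|_2\le C\tau$ and $\|1-r\|_2\le C\sqrt\tau$. On $\{\hat X_t\le1\}$, independence and the Cauchy–Schwarz inequality give
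$$\hat X_t\le C\big(\mathbb P_t[O]\ \mathbb E_t[w^{-2\gamma}]\big)^{1/2}\big(\sqrt\tau+\hat X_t\big).\tag{3.8}$$
By continuity, this holds for all such $t$ simultaneously.

On $O^c$ we have $\mathbb P_t[O]\to0$ and $F>0$. Since $\varphi$ is continuous, Gaussian tail bounds show that $\mathbb E_t[(\tau+F)^{-2\gamma}]$ stays bounded there as $t\nearrow T$. So (3.8) gives the claim along the times at which $\hat X_t\ge\tau$. Along the other times it is obvious. ∎

## 4. The lower bounds

### 4.1. A test inequality

If a gamble is attractive outside a rare event, then every nearly optimal measure has to charge that event.

**Lemma 4.1.** *Let $\mathbb Q\in\mathcal M_\varepsilon$, let $G$ be bounded with $\mathbb E^{\mathbb Q}[G]=0$, and let $\mathcal B$ be an event outside which $|G|\le F/2$. Then*
$$I(G,\mathcal B):=\mathbb E\big[U(\xi+G)-U(\xi)\,;\mathcal B^c\big]\le\varepsilon+z\,\|G^-\|_\infty\,\mathbb Q[\mathcal B].$$

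*Proof.* With $Z=Z^{\mathbb Q}$, Fenchel's inequality gives
$$V(zZ)+zZF\ge U(\xi+G1_{\mathcal B^c})-zZ\hat X_T-zZG1_{\mathcal B^c}.$$
Take expectations and use (2.1), together with $\mathbb E^{\mathbb Q}[\hat X_T]\le\hat X_0$ and $\mathbb E^{\mathbb Q}[G1_{\mathcal B^c}]=-\mathbb E^{\mathbb Q}[G1_{\mathcal B}]$. ∎

### 4.2. A proof of the lower bound in Theorem 2.1

Fix $n\in\mathbb N$ and $\iota>0$, and let $h\searrow0$. In this subsection the constants may depend on $n$. Put
$$d_n:=n\wedge\operatorname{dist}(\cdot,\{\varphi\le1/n\}),\qquad\chi(y):=(y\wedge n)\vee(-n),$$
and let $p_n$ be the standard Gaussian measure of $[-n,n]$. By compactness, $d_n\nearrow d$. Therefore
$$K_n:=(2p_n-1)\frac{\lambda^2}{4\gamma}\,\mathbb E\big[d_n(\eta_T)^2F^{1-\gamma};\hat X_T=0\big]\nearrow K.$$

Let $\theta:=\inf\{t:T-t\le h\,d_n(\eta_t)^2/2\}$. For small $h$ we have $\delta:=T-\theta=h\,d_n(\eta_\theta)^2/2$. Define
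$$A:=\{\delta>0,\ \hat X_\theta\le\iota\sqrt h\},\qquad\mathcal B:=A\cap\{F\le1/n\},$$
$$G:=1_A\,\frac\lambda\gamma\,\varphi(\eta_\theta)\sqrt\delta\;\chi\Big(\frac{\tilde B_T-\tilde B_\theta}{\sqrt\delta}\Big).$$
Then $|G|\le C\sqrt h$, and $\mathbb P[\mathcal B]\le2e^{-1/h}$ by the choice of $\theta$. Since $\chi$ is odd, $\mathbb E^{\mathbb Q}[G]=0$ for all $\mathbb Q\in\mathcal M$. So Lemma 4.1 applies for small $h$.

On $A\setminus\mathcal B$, Taylor's formula gives
$$U(\xi+G)-U(\xi)\ge F^{-\gamma}G-\tfrac\gamma2F^{-\gamma-1}G^2-C|G|(\hat X_T\wedge1)-C|G|^3.$$
On $A$ we have
$$\mathbb E_\theta[\hat X_T\wedge1]\le2\hat X_\theta+\mathbb P_\theta[\mathcal E_\theta\le\tfrac12]\le2\iota\sqrt h+Ch.$$
The last two terms in Taylor's formula therefore cost at most $C\iota h+o(h)$.

Given $\mathcal F_\theta\vee\sigma(W)$, the argument of $\chi$ is normal with mean $\lambda\sqrt\delta$ and variance $1$. On $A$, the conditional mean of $G$ is thus $\frac{\lambda^2}\gamma\varphi(\eta_\theta)\,\delta\,(p_n+o(1))$. Its conditional second moment is at most $\frac{\lambda^2}{\gamma^2}\varphi(\eta_\theta)^2\,\delta\,(1+o(1))$. Both error terms are uniform.

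By Lemma 3.6,
$$1_{A\setminus\mathcal B}\,\delta/h\to\tfrac12d_n(\eta_T)^2\,1_{\{\hat X_T=0\}}\quad\text{a.s.}$$
Bounded convergence now yields $\liminf_{h\searrow0}I(G,\mathcal B)/h\ge K_n-C\iota$.

Given $K'\in(0,K)$, choose $n$ and then $\iota$ with $K_n-C\iota>K'$, and take $h:=\varepsilon/K'$. For small $\varepsilon$, Lemma 4.1 gives $\mathbb Q[\mathcal B]\ge c\sqrt h$ for all $\mathbb Q\in\mathcal M_\varepsilon$, with $c>0$ independent of $\varepsilon$. By Hölder's inequality,
$$D_q(\mathbb Q)\ge\log\frac1{\mathbb P[\mathcal B]}+\frac q{q-1}\log\mathbb Q[\mathcal B]\ge\frac{K'}\varepsilon-O\Big(\log\frac1\varepsilon\Big).$$
It remains to let $K'\nearrow K$. ∎

### 4.3. A proof of Theorem 2.2, part (1)

Here we replace the stock by an out-of-the-money digital option. This produces the logarithm in $\Theta_\varepsilon$.

**Lemma 4.2.** *There are $c,C_0,\tau_1>0$ such that, whenever $C_0\varepsilon\le\tau\le\tau_1$ and $\mathbb Q\in\mathcal M_\varepsilon$, the event $\mathcal B_\tau:=\{|W_T-W_{T-\tau}|\ge l\}$ satisfies*
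$$\mathbb Q[\mathcal B_\tau]\ge c\min\big\{1,\sqrt{\tau\log(\tau/\varepsilon)}\big\}.$$

*Proof.* Throughout, $C_0$ is large, $\tau_1$ is small and $t=T-\tau$. By Proposition 3.4, the event
$$A:=\{\hat X_t\le e^{-c_1/\tau},\ |\eta_t-\eta^*|\le2l\}$$
has probability at least $\mathbb P[\Omega_0]$. Set
$$a:=\min\Big\{1,\ \lambda\sqrt{c_1/2},\ \lambda\sqrt{\tfrac\tau2\log(\tau/\varepsilon)}\Big\},\qquad E:=\{e^{-2}\le\mathcal E_t\le e^{-a}\},\qquad p:=\mathbb Q^0[E].$$
Then $a\ge\sqrt\tau$ and $e^ap\le\mathbb P[E]\le e^2p$. Moreover, $p$ is at least the standard Gaussian measure of $[y,y+1]$, where $y=a/(\lambda\sqrt\tau)+\lambda\sqrt\tau/2$. Thus
$$p\ge c\,e^{-a^2/(\lambda^2\tau)}\ge c\max\big\{e^{-c_1/(2\tau)},\sqrt{\varepsilon/\tau}\big\}.\tag{4.1}$$

For a constant $b\in(0,f/2]$, let $G:=ba\,1_A(1_E-p)$. It has mean zero under every $\mathbb Q\in\mathcal M$, and $G^-\le bap$. On $A\setminus\mathcal B_\tau$ we have $F\ge f$, and so
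$$U(\xi+G)-U(\xi)\ge F^{-\gamma}G-C\hat X_TG^+-CG^2.$$
We use independence, the bound $\mathbb P[E]-p\ge ap$, and $\mathbb E_t[\hat X_T1_E]\le e^2\hat X_t$ to obtain
$$I(G,\mathcal B_\tau)\ge\mathbb P[A]\big(c\,ba^2p-Cba\,e^{-c_1/\tau}-Cb^2a^2p\big).$$

Fix $b$ so small that the last term is absorbed by the first. By (4.1), the middle term is absorbed as well when $\tau_1$ is small. Lemma 4.1 then gives
$$c\,a^2p\le\varepsilon+z\,bap\,\mathbb Q[\mathcal B_\tau].$$
By (4.1) again, $a^2p\ge c\sqrt{\varepsilon\tau}\ge c\sqrt{C_0}\,\varepsilon$. For large $C_0$ we conclude that $\mathbb Q[\mathcal B_\tau]\ge c\,a$. ∎

To prove part (1), apply the lemma with $\tau=l^2/(4s)$, so that $\mathbb P[\mathcal B_\tau]\le2e^{-2s}$. For a large constant $s_0$ and $s_0\le s\le c/\varepsilon$, we get
$$\mathbb Q[\log Z^{\mathbb Q}\ge s]\ge\mathbb Q[\mathcal B_\tau]-e^s\,\mathbb P[\mathcal B_\tau]\ge c\,\Theta_\varepsilon(s)-2e^{-s}.$$
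Since $\Theta_\varepsilon(s)\ge s^{-1/2}$ for $s\ge1$, the last term is absorbed. The range $s<s_0$ follows by monotonicity. ∎

*Remark 4.3.* Suppose that $W+\int\nu\,dt$ is a Brownian motion under $\mathbb Q\in\mathcal M_\varepsilon$, and take $\tau=C_0\varepsilon$. If $|\nu|\le l/(2\tau)$, then $\mathbb Q[\mathcal B_\tau]\le2e^{-l^2/(8\tau)}$, which contradicts Lemma 4.2 for small $\varepsilon$. Hence $\|\nu\|_\infty\ge c/\varepsilon$. Truncating the dual control at a large level $n$ thus causes an error of at least $c/n$. We do not prove a matching upper bound for this truncation.

## 5. A nearly optimal martingale measure

We assume (A1) in this section. The plan is to follow $Y$ until it is well above the marginal utility of an investor without cash. From then on we remove the excess mass in stages and send it to the set where $F$ is almost zero. Removing mass from a deflator is the standard dual description of a borrowing constraint (see [HP93] and [EJ98]), and the approximation of supermartingales by martingales is studied in [CS16]. The rates come from the choice of the times and the amounts.

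### 5.1. The construction

We fix $\kappa\in(0,1)$ and $b\ge\max\{1,6\lambda,\lambda^2\sqrt T\}$. The parameter $h>0$ is small, depending on $\kappa$ and $b$. Define
$$\Gamma_t:=\mathbb E_t[(F+h^2)^{-\gamma}]\in[c,h^{-2\gamma}],\qquad\theta:=\inf\big\{t:T-t\le h\big(\kappa+\tfrac12d(\eta_t)^2\big)\big\}.$$
Then $\theta>0$ and $\delta:=T-\theta=h(\kappa+d(\eta_\theta)^2/2)$. The **barrier** and the **switching time** are
$$a(\tau):=b\sqrt{\tau\log(e+\tau/h)},\qquad a_t:=a(T-t)1_{\{t<\theta\}},$$
$$\rho:=\inf\{t<T:Y_t\ge e^{a_t}\Gamma_t\}\wedge T.$$
For small $h$ we have $\rho>0$ and $e^{a(T)}\le1/h$, so $Y\le h^{-2\gamma-1}$ on $[0,\rho]$. On $\{\rho<T\}$, continuity gives $1\le Y_\rho/\Gamma_\rho\le e^{a(T-\rho)}$, and $Y_\rho/\Gamma_\rho=e^{a_\rho}$ unless $\rho=\theta$.

**Lemma 5.1.** *We have $\mathbb E[\Gamma_T;\rho<T]\le z$, and $Y_T=U'(\xi)$ on $\{\rho=T\}$. Moreover, $1_{\{\rho<T\}}\to1_{\{\hat X_T=0\}}$ a.s. as $h\searrow0$.*

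*Proof.* First, $\mathbb E[\Gamma_T;\rho<T]=\mathbb E[\Gamma_\rho;\rho<T]\le\mathbb E[Y_\rho]=z$. On $\{\hat X_T=0\}$ we have $Y_T\ge F^{-\gamma}>\Gamma_T$, so $\rho<T$ there. Together with Lemma 3.3, this gives the second claim.

On $\{\hat X_T>0\}$ pick a rational $h_0>0$ with $h_0^2<\hat X_T$. For $h=h_0$ we have $Y_T<\Gamma_T$, and hence $Y<\Gamma$ on some interval $[t',T]$. This remains true for all $h\le h_0$, because $\Gamma$ increases as $h$ decreases. On $[0,t']$ the ratio $Y/\Gamma$ stays bounded, while $a_t\to\infty$ uniformly. Thus $\rho=T$ for small $h$. ∎

Let $\tau_j:=2^{-j}T$, $t_j:=T-\tau_j$ and $\theta_j:=t_j\wedge\theta$. We call $j\ge1$ **active** if $t_{j-1}<\theta$ and $\rho\le\theta_j$. Only finitely many $j$ can be active, and they satisfy $\tau_j\le T-\theta_j<2\tau_j$.

On $\{\rho<T\}$ we define a process $R$ on $[\rho,T]$ as follows. It starts from $Y_\rho/\Gamma_\rho$ and moves in proportion to $Z^0$, except that at each active $\theta_j$ it is replaced by its minimum with $e^{a_{\theta_j}}$. Let $\Delta_j\ge0$ be the amount removed at $\theta_j$. With
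$$\Psi_j:=1_{\{F\le h^2\}}\big/\mathbb P_{\theta_j}[F\le h^2],$$
we define $Z^h$ by
$$zZ^h:=Y_T1_{\{\rho=T\}}+\Gamma_TR_T1_{\{\rho<T\}}+\sum_{j\text{ active}}\Gamma_{\theta_j}\Delta_j\,\mathcal E_{\theta_j}\Psi_j.\tag{5.1}$$
By construction, on $\{\rho<T\}$,
$$R_T+\sum_{j\text{ active}}\Delta_j\mathcal E_{\theta_j}=\frac{Y_\rho}{\Gamma_\rho}\,\mathcal E_\rho\le\frac{\mathcal E_\rho}h.\tag{5.2}$$
We write $\mathcal G:=\mathcal F_\rho\vee\sigma(W)$. Given $\mathcal G$, the times $\rho,\theta,\theta_j$ are known, and $B_{\rho+\cdot}-B_\rho$ is a Brownian motion.

**Lemma 5.2.** *$Z^h$ is the density of some $\mathbb Q^h\in\mathcal M$. For each $q\in(1,\infty)$, we have $D_q(\mathbb Q^h)\le1/h+O(\log(1/h))$.*

*Proof.* By (A1), there is $n\ge1$ such that $\varphi\le h^2$ on $\{d\le h^n\}$ for small $h$. For any $\eta$, the set $\{\varphi\le h^2\}$ therefore contains an interval of length $h^n$ whose points are within $d(\eta)\vee h^n$ of $\eta$. Since $\theta_j\le\theta$, we have $T-\theta_j\ge h(\kappa+d(\eta_{\theta_j})^2/2)$. Bounding the Gaussian density from below on that interval, we get
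$$\Psi_j\le h^{-C}\exp\Big(\frac{d(\eta_{\theta_j})^2}{2(T-\theta_j)}\Big)\le h^{-C}e^{1/h}.\tag{5.3}$$

Let $Y'$ equal $Y$ up to $\rho$, and afterwards let
$$Y'_t:=\Gamma_tR_t+\sum_{j\text{ active},\ \theta_j\le t}\Gamma_{\theta_j}\Delta_j\frac{Z^0_t}{Z^0_{\theta_j}}\,\mathbb E_t[\Psi_j].$$
This process is positive and continuous, with $Y'_T=zZ^h>0$. Between the times $\theta_j$, each summand is a multiple of $Z^0$ times a bounded martingale driven by $W$. So $Y'$ is a local martingale with $d\langle Y',B\rangle_t=-\lambda Y'_t\,dt$.

By (5.3) and the time-$t$ version of (5.2), $Y'_t\le h^{-C}e^{1/h}Z^0_t/Z^0_{t\wedge\rho}$. Hence $Y'$ is a true martingale, and $\mathbb Q^h\in\mathcal M$ by Girsanov's theorem. Finally,
$$\mathbb E[(Z^h)^q]\le\big(h^{-C}e^{1/h}\big)^{q-1}\,\mathbb E^{\mathbb Q^h}[\mathcal E_\rho^{q-1}].$$
The last expectation is bounded uniformly in $h$, because $\tilde B$ is a $\mathbb Q^h$-Brownian motion. ∎

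### 5.2. A proof of the upper bound in Theorem 2.1

**Lemma 5.3.** *We have $K<\infty$. If $b$ is large enough, depending on $\kappa$, then*
$$\limsup_{h\searrow0}\frac{J(\mathbb Q^h)-v}h\le K+C\kappa,$$
*with $C$ independent of $\kappa$ and $b$.*

*Proof.* By (2.1) and Lemma 3.1, $v=\mathbb E[V(U'(\xi))+U'(\xi)F]$. On $\{\rho=T\}$ we have $zZ^h=U'(\xi)$. On $\{\rho<T\}$ we use (3.2), the monotonicity of $V$, and the fact that the sum in (5.1) vanishes unless $F\le h^2$:
$$V(zZ^h)+zZ^hF\le U(F+h^2)+(F+h^2)^{1-\gamma}g(R_T)+h^2zZ^h.$$
Fenchel's inequality gives
$$U(F+h^2)\le V(U'(\xi))+U'(\xi)F+h^2U'(\xi).\tag{5.4}$$
Consequently,
$$J(\mathbb Q^h)-v\le\mathbb E\big[(F+h^2)^{1-\gamma}g(R_T);\rho<T\big]+2zh^2.\tag{5.5}$$

On $\{\rho<T\}$ write $R_T=e^{-\Sigma}\mathcal E_{\theta\vee\rho}$. If $\rho\ge\theta$, then $\Sigma=0$. If $\rho<\theta$, then
$$\Sigma=\max_t\,(N_t-a(T-t))^+,\qquad N_t:=\log(Z^0_t/Z^0_\theta),$$
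where $t$ runs through $\rho$ and those $t_j$ which lie in $(\rho,\theta)$.

Given $\mathcal G$, the variable $N_t$ is normal, with mean in $[0,\lambda^2\tau/2]\subset[0,a(\tau)/2]$ and variance at most $\lambda^2\tau$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[N_t^2e^{N_t/\gamma}1_{\{N_t>a(\tau)\}}\,\big|\,\mathcal G\big]\le C\tau\,(e+\tau/h)^{-b^2/(16\lambda^2)}\le Ch\,e^{-b^2/(16\lambda^2)}\frac{\tau/h}{(e+\tau/h)^2}.$$
The sum of the last fraction over the relevant $t$ is bounded by an absolute constant. We can therefore choose $b$ so that $\mathbb E[\Sigma^2e^{\Sigma/\gamma}|\mathcal G]\le\gamma\kappa h$. Since $g(e^{-\Sigma})\le\Sigma^2e^{\Sigma/\gamma}/\gamma$, this implies
$$\mathbb E[g(e^{-\Sigma})|\mathcal G]\le\kappa h,\qquad\mathbb E[e^{\Sigma/\gamma}|\mathcal G]\le1+C\sqrt h.$$

For constant $r$ and $t$, a lognormal computation gives
$$\mathbb E[g(r\mathcal E_t)]=g(r)+r^{1-1/\gamma}\,\mathbb E[g(\mathcal E_t)],\qquad\mathbb E[g(\mathcal E_t)]\le\tfrac{\lambda^2}{2\gamma}\tau+C\tau^2.$$
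Hence, on $\{\rho<T\}$,
$$\mathbb E[g(R_T)|\mathcal G]\le\kappa h+(1+C\sqrt h)\big(\tfrac{\lambda^2}{2\gamma}\delta+C\delta^2\big).\tag{5.6}$$

We have $\delta/h\to\kappa+d(\eta_T)^2/2$ a.s., and $\delta/h\le1+\sup_td(\eta_t)^2$, a variable with all moments. The family $(F+h^2)^{1-\gamma}1_{\{\rho<T\}}$ is bounded if $\gamma\le1$. By Lemma 5.1, it is bounded in $\mathbb L^{\gamma/(\gamma-1)}$ if $\gamma>1$, and in both cases it converges a.s. to $F^{1-\gamma}1_{\{\hat X_T=0\}}$. Its product with $1+\sup_td(\eta_t)^2$ is thus uniformly integrable. This shows that $K<\infty$, and it lets us pass to the limit in (5.5) and (5.6). ∎

With $C$ from Lemma 5.3, take $h:=\varepsilon/(K+2C\kappa)$. Then $\mathbb Q^h\in\mathcal M_\varepsilon$ for small $\varepsilon$, and Lemma 5.2 gives
$$\limsup_{\varepsilon\searrow0}\ \varepsilon\inf_{\mathcal M_\varepsilon}D_q\le K+2C\kappa.$$
Letting $\kappa\searrow0$ completes the proof of Theorem 2.1. ∎

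### 5.3. A proof of Theorem 2.2, part (2)

We now also assume (A2). We fix $\kappa=1/2$ and choose $b$ and $h\asymp\varepsilon$ as above, so that $\mathbb Q^h\in\mathcal M_\varepsilon$. By Markov's inequality, $\mathbb Q^h[\log Z^h\ge s]\le e^{D_2(\mathbb Q^h)-s}$. Lemma 5.2 therefore gives the bound $e^{-s/2}$ for $s\ge C/\varepsilon$.

Since $\Theta_h\asymp\Theta_\varepsilon$, it remains to show that $\mathbb Q^h[\log Z^h\ge s]\le C\,\Theta_h(s)$. Let $C_1$ be a large constant. For $s\le C_1\log(1/h)$ there is nothing to prove, because $\Theta_h(s)$ is bounded away from zero. We thus assume that $s\ge C_1\log(1/h)$. Then
$$\vartheta:=\Theta_h(s)=\sqrt{\tfrac1s\log\big(e+\tfrac1{hs}\big)}\in\big[s^{-1/2},\sqrt{2/C_1}\,\big].$$

Put $u_j:=s\tau_j$ and $O_j:=\{j\text{ is active},\ d(\eta_{\theta_j})^2\ge u_j\}$, and let
$$\Xi:=\sum_j1_{O_j}\Gamma_{\theta_j}\Delta_j\,\mathcal E_{\theta_j}\Psi_j.$$
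By (5.2) and (5.3), $zZ^h-\Xi\le h^{-C}e^{s/2}\mathcal E_\rho$. For large $C_1$, the event $\{Z^h\ge e^s\}$ is therefore contained in $\{\Xi\ge zZ^h/2\}\cup\{\mathcal E_\rho\ge e^{s/4}\}$. It follows that
$$\mathbb Q^h[\log Z^h\ge s]\le\frac2z\,\mathbb E[\Xi]+Ce^{-s/4},\qquad\mathbb E[\Xi]=\sum_j\mathbb E[\Gamma_T1_{O_j}\Delta_j].\tag{5.7}$$
Since $\Gamma_T1_{O_j}$ is $\mathcal G$-measurable, we can estimate it and $\Delta_j$ separately.

For active $j$, we have
$$\Delta_j\le\big(e^{a(2\tau_j)}Z^0_{\theta_j}/Z^0_{\rho\vee t_{j-1}}-1\big)^+.$$
Since $\sqrt{\tau_j}\le a(\tau_j)$ and $a(2\tau_j)\le2a(\tau_j)$, this gives
$$\mathbb E[\Delta_j|\mathcal G]\le Ca(\tau_j)e^{2a(\tau_j)}.\tag{5.8}$$

Next, we claim that
$$\mathbb E[\Gamma_T1_{O_j}]\le Ce^{-cu_j}+2h^{-2\gamma}e^{-s/16}.\tag{5.9}$$
For $u_j\le4d_0^2$ this follows from Lemma 5.1. Otherwise we split $O_j$ in two. On the part where $d(\eta_T)\ge\sqrt{u_j}/2$, (A2) gives $\Gamma_T\le C$, and this part has probability at most $Ce^{-cu_j}$. On the other part $|W_T-W_{\theta_j}|\ge\sqrt{u_j}/2$ and $T-\theta_j<2\tau_j$, so its probability is at most $2e^{-s/16}$. This proves (5.9).

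From $\log(e+uy)\le(1+u)\log(e+y)$ we get $a(\tau_j)\le b\vartheta\sqrt{u_j(1+u_j)}$. We take $C_1$ so large that $2b\vartheta\le c/2$, with $c$ from (5.9). Since the $u_j$ form a geometric sequence,
$$\sum_ja(\tau_j)e^{2a(\tau_j)-cu_j}\le C\vartheta\sum_j\sqrt{u_j(1+u_j)}\,e^{-cu_j/2}\le C\vartheta.$$
Also, $\sum_ja(\tau_j)e^{2a(\tau_j)}\le1/h$ for small $h$. Combining (5.7)–(5.9), we obtain
$$\mathbb Q^h[\log Z^h\ge s]\le C\vartheta+Ch^{-2\gamma-1}e^{-s/16}\le C\vartheta+Ce^{-s/32}\le C\vartheta.\qquad∎$$

## 6. The facelifted objective

By [LSŽ16, Theorem 4.2], the value $v$ is unchanged when $J$ is replaced by
$$\underline J(\mathbb Q):=\mathbb E\big[\underline V(zZ^{\mathbb Q};F)\big],\qquad\underline V(y;F):=\sup_{x>0}\big(U(x+F)-xy\big).$$
Although the two problems have the same value, the second can be approximated with a variance that is only polynomial in $1/\varepsilon$. Neither (A1) nor (A2) is needed here.

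**Proposition 6.1.** *For each $q\in(1,\infty)$ there is $C$ such that, for all small $\varepsilon$, some $\mathbb Q\in\mathcal M$ satisfies $\underline J(\mathbb Q)\le v+\varepsilon$ and $D_q(\mathbb Q)\le C\log(1/\varepsilon)$.*

*Proof.* With $\Gamma$ as in Section 5 and $h$ small, set
$$\rho:=\inf\{t<T:Y_t\ge\Gamma_t/h\}\wedge T,\qquad zZ:=Y_\rho\,\mathcal E_\rho\,\Gamma_T/\Gamma_\rho\le h^{-2\gamma-1}\mathcal E_\rho.$$
As in Lemma 5.2, $Z$ is the density of some $\mathbb Q\in\mathcal M$ with $D_q(\mathbb Q)\le C\log(1/h)$.

The function $\underline V(\cdot\,;F)$ is nonincreasing, and $\underline V(y;F)\le V(y)+yF$. On $\{\rho=T\}$ we have $zZ=Y_T\ge U'(\xi)$, so
$$\underline V(zZ;F)\le V(U'(\xi))+U'(\xi)F.$$
On $\{\rho<T\}$ we have $zZ\ge r\Gamma_T$ with $r:=1\wedge(\mathcal E_\rho/h)$. By (3.2), and by (3.4) with $n=\max\{1/\gamma,2\gamma+2\}$,
$$\underline V(zZ;F)\le U(F+h^2)+(F+h^2)^{1-\gamma}g(r)\le U(F+h^2)+Ch^2\mathcal E_\rho^{-n}.$$
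Together with (5.4), these bounds give $\underline J(\mathbb Q)\le v+Ch^2$. It remains to take $h=\sqrt{\varepsilon/C}$. ∎

## References

Statements from [LSŽ16] and [GLY16] are numbered as in their arXiv versions.

[BKM13] B. Bick, H. Kraft and C. Munk, *Solving constrained consumption–investment problems by simulation of artificial market strategies*, Management Sci. 59 (2013).

[CS16] C. Czichowsky and W. Schachermayer, *Strong supermartingales and limits of nonnegative martingales*, Ann. Probab. 44 (2016).

[CSW01] J. Cvitanić, W. Schachermayer and H. Wang, *Utility maximization in incomplete markets with random endowment*, Finance Stoch. 5 (2001).

[EJ98] N. El Karoui and M. Jeanblanc-Picqué, *Optimization of consumption with labor income*, Finance Stoch. 2 (1998).

[GLY16] L. Gu, Y. Lin and J. Yang, *On the dual problem of utility maximization in incomplete markets*, Stochastic Process. Appl. 126 (2016); arXiv:1510.08323.

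[HKW06] M. Haugh, L. Kogan and J. Wang, *Evaluating portfolio policies: a duality approach*, Oper. Res. 54 (2006).

[HP93] H. He and H. Pagès, *Labor income, borrowing constraints, and equilibrium asset prices*, Econom. Theory 3 (1993).

[KS99] D. Kramkov and W. Schachermayer, *The asymptotic elasticity of utility functions and optimal investment in incomplete markets*, Ann. Appl. Probab. 9 (1999).

[LSŽ16] K. Larsen, H. M. Soner and G. Žitković, *Facelifting in utility maximization*, Finance Stoch. 20 (2016); arXiv:1404.2227.

[LSŽ20] K. Larsen, H. M. Soner and G. Žitković, *Conditional Davis pricing*, Finance Stoch. 24 (2020); arXiv:1702.02087.

[LŽ13] K. Larsen and G. Žitković, *On utility maximization under convex portfolio constraints*, Ann. Appl. Probab. 23 (2013), 665–692.
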